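# The Optimal Privacy–Accuracy Trade-off for Sparse Regression with Heterogeneous Covariates under Small On-Average KL Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest generalization error that any randomized mechanism can reach in sparse linear regression under on-average KL privacy, in the high-privacy limit. The model has $N$ independent Gaussian covariates with heterogeneous scales, $\alpha N$ samples, Gaussian noise of variance $\sigma^2$, and a spike-and-slab prior with a regular slab of weight $\rho\ne\alpha$. These laws are known, but the individual scales are not. When the privacy budget $\varepsilon$ tends to zero after $N\to\infty$, the optimal excess error is

$$(1+o(1))\,\Psi\big(\varepsilon(\alpha-\rho)_+^2/\sigma^2\big),$$

uniformly in $\sigma$. Here $\Psi$ is a scalar distortion function in which Fisher information plays the role of rate. The formula gives a phase transition at $\alpha=\rho$ and a reverse water-filling rule for the noise, and it shows that knowing the scales brings no advantage in this limit. The lower bound also covers pure, concentrated and Gaussian differential privacy. The matching mechanism is private in the on-average sense.

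## I. Introduction

A private learning algorithm randomizes its output so that no single sample has much influence on it [1]. A standard method for regression is objective perturbation, which adds a random linear term to the loss [2]. Every such method gives a curve of error against leakage, and the aim of noise design is to lower that curve.

When the sample size is proportional to the dimension, these curves can be studied precisely. Dwork, Tankala and Zhang obtained sharp errors for output perturbation, objective perturbation and noisy gradient descent [3]. Sakata and Tanzawa analyzed the perturbed LASSO by approximate message passing [4]. Tanzawa and Sakata then allowed heterogeneous covariate scales and found that noise shaped by the Gram matrix improves on isotropic noise [5]. The last two works adopt on-average KL privacy [6] and evaluate a component-wise version of it.

These analyses concern specified mechanisms. They leave open how low the curve can be, which noise allocation is best, and how much budget a data-dependent allocation consumes. The last question is raised in [5].

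Results about all mechanisms do not settle these questions. Tracing and score attacks [7], [8] give minimax rates for sparse regression up to constant or logarithmic factors, whereas at fixed $\alpha$ and $\rho$ the constant carries the phase diagram. For Gaussian priors, Chen et al. approach the non-private Bayes error and bound the privacy term up to logarithms [9]. Without privacy, $\alpha=\rho$ is the threshold for stable recovery [10].

We solve the optimization over all mechanisms in the model of [5] when the leakage is small. To our knowledge, this is the first exact optimal trade-off for private sparse regression at a fixed ratio of samples to dimension.

### A. Our contribution

The following results hold for the model of Section II with $\alpha\neq\rho$, as $N\to\infty$ and then $\varepsilon\to0$.

- We give the optimal error, including its leading constant, uniformly over the observation noise. It is the value of a scalar variational problem.
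- For $\alpha<\rho$, no mechanism improves on the prior mean to leading order, however small the noise. For $\alpha>\rho$ and $\sigma^2\ll\varepsilon$, the optimal error is asymptotic to $\rho^2\sigma^2/[\varepsilon(\alpha-\rho)^2]$.
- We characterize the optimal allocation across scales. For the Bernoulli–Gaussian prior, it discards all components below a critical scale.
- We construct an optimal mechanism that estimates the scales from the private data at vanishing privacy cost. Above the Donoho–Tanner threshold, it needs one convex program and $N$ thresholding steps.

## II. Private Estimation with an Arbitrary Mechanism

### A. Data model

Let $M=\lfloor\alpha N\rfloor$ and $A=G/\sqrt N$, where $G$ is an $M\times N$ standard Gaussian matrix. The data are $\mathcal D=(F,y)$ with

$$F_{\mu i}=\sqrt{v_i}\,A_{\mu i},\qquad y=Fx+\sigma\zeta,\qquad \zeta\sim\mathcal N(0,I_M),\quad\sigma>0 .$$

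The scales $v_i$ are i.i.d. from a law $P_v$ on $(0,\infty)$ with finite mean. The coefficients $x_i$ are i.i.d. from

$$\pi=(1-\rho)\delta_0+\rho\,p(x)\,dx,\qquad 0<\rho\le1 .$$

The slab $p$ is a positive $C^1$ density with finite second moment and finite Fisher information $I_p=\int p'^2/p$. The variables $G,\zeta,v,x$ are independent. The choice $p=\mathcal N(0,1)$ gives the model of [5].

We write $u_i=\sqrt{v_i}x_i$, so that $y=Au+\sigma\zeta$, and $S=\operatorname{supp}x$. The letter $g$ denotes a standard normal variable, and $\operatorname{clip}_K$ is the projection onto $[-K,K]$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-c})$ for every $c$.

### B. Privacy criterion and the optimal error

A mechanism is any Markov kernel $P_{\mathcal D}$ that outputs $Z\in\mathbb R^N$. It may depend on $\pi$, $P_v$ and $\sigma$. Its generalization error is $\sigma^2+\mathcal E$, where

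$$\mathcal E=\frac1N\,\mathbb E\sum_i v_i(Z_i-x_i)^2 .$$

Let $\mathcal D'_\mu$ be $\mathcal D$ with sample $\mu$ redrawn, keeping $(v,x)$ fixed. As in [5], [6], the leakage is

$$\mathrm{OnAveKL}=\frac1M\sum_\mu\varepsilon_\mu,\qquad \varepsilon_\mu=\mathbb E\,\mathrm{KL}(P_{\mathcal D}\,\|\,P_{\mathcal D'_\mu}).$$

We always use the joint law of the output. Let $\mathcal E_N^*(\varepsilon,\sigma)$ be the infimum of $\mathcal E$ over all mechanisms with $\mathrm{OnAveKL}\le\varepsilon$.

### C. A scalar problem

A *channel* is a family $q=(q_z)_{z\in\mathcal Z}$ of nonnegative, locally absolutely continuous functions on $\mathbb R$ that sum to one, with $\mathcal Z\subset\mathbb R$ finite. On input $x$, it outputs $z$ with probability $q_z(x)$. With $0/0=0$, define

$$\operatorname{mse}(q)=\int\sum_z(z-x)^2q_z(x)\,\pi(dx),\qquad J_q=\sum_z\frac{q_z'^2}{q_z},\qquad\mathcal I(q)=\rho\int J_q\,p .$$

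Fisher information is charged only on the slab. The atom still matters, because continuity ties $q(0)$ to nearby inputs. Set

$$d(r)=\inf\{\operatorname{mse}(q):\mathcal I(q)\le r\},$$

$$\Psi(j)=\inf_{r(\cdot)\ge0}\Big\{\mathbb E[v\,d(r(v))]:\ \mathbb E[r(v)/v]\le j\Big\}.\tag{1}$$

Fisher information has been bounded through mutual information [11] and proposed as a privacy measure [12]. Here it is derived from OnAveKL, with an exact exchange rate.

## III. The Optimal Trade-off at High Privacy

### A. Main result

Let $\alpha_{\rm DT}(\rho)=\inf_{t\ge0}\{\rho(1+t^2)+(1-\rho)\mathbb E(|g|-t)_+^2\}$ be the Donoho–Tanner threshold.

**Theorem III.1.** *In the model of Section II, let $\alpha\ne\rho$. Then*

$$\lim_{\varepsilon\to0}\ \sup_{\sigma>0}\ \limsup_{N\to\infty}\left|\frac{\mathcal E_N^*(\varepsilon,\sigma)}{\Psi\big(\varepsilon(\alpha-\rho)_+^2/\sigma^2\big)}-1\right|=0 .$$

*The same formula holds if the mechanism is also given $v_1,\dots,v_N$. It is attained, without them, by Algorithm 1 or by a constant output. For $\alpha>\alpha_{\rm DT}(\rho)$, the pilot in Algorithm 1 can be a convex program.*

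An $\epsilon$-differentially private mechanism has $\mathrm{OnAveKL}\le\epsilon^2/2$. So does a mechanism that is $(\epsilon^2/2)$-zero-concentrated or $\epsilon$-Gaussian private [13], [14]. The lower bound therefore applies to all three classes.

**Proposition III.2.**

*(a) The functions $d$ and $\Psi$ are convex, nonincreasing and continuous on $[0,\infty)$, and $\Psi(0)=\mathbb E[v]\operatorname{Var}(x)$.*

*(b) We have $d(r)\ge\rho^2/(r+\rho I_p)$. Both $r\,d(r)$ and $j\,\Psi(j)$ tend to $\rho^2$ at infinity.*

*(c) For each $j>0$, there is $\theta>0$ such that*

$$\Psi(j)+\theta^2j=\mathbb E\,\Gamma(v),\qquad\Gamma(v)=\min_{r\ge0}\{v\,d(r)+\theta^2r/v\}.$$

*Any optimal allocation in (1) attains this minimum for almost every $v$. The minimizers satisfy $r(v)\sim\rho v/\theta$ as $v\to\infty$.*

*(d) If $p=\mathcal N(0,1)$, the minimizer is $r=0$ exactly when $v\le\theta$. If also $\rho=1$, then $\Psi(j)=\mathbb E\min(v,\theta)$, where $j=\mathbb E(1/\theta-1/v)_+$.*

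The proposition is proved in Appendix A, and the theorem in Appendices B–E.

For $\alpha<\rho$, the optimal error thus tends to that of the prior mean. For $\alpha>\rho$ and $\sigma^2\ll\varepsilon\ll1$,

$$\mathcal E^*\sim\frac{\sigma^2}{\varepsilon}\Big(\frac{\rho}{\alpha-\rho}\Big)^2 .$$

Least squares on the true support has error $\sigma^2\rho/(\alpha-\rho)$. Privacy squares this noise amplification factor and divides it by $\varepsilon$.

### B. Noise allocation across covariate scales

In the scalar description of [5], objective noise $\eta_i$ shifts the estimate in proportion to $\eta_i/v_i$. Isotropic noise therefore corresponds to a precision $r(v)\propto v^2$. The Gram-based rule $\operatorname{Var}\eta_i\propto v_i^2$ corresponds to a constant $r(v)$. On strong components, the optimal profile $r(v)\propto v$ is their geometric mean.

The loss from the other two profiles can be quantified. For $r(v)=cv^a$ and $c\to\infty$, part (b) and Fatou's lemma show that budget times error is asymptotically at least $\rho^2\,\mathbb E[v^{a-1}]\,\mathbb E[v^{1-a}]$. Both $a=0$ and $a=2$ lose at least the factor $\mathbb E[v]\,\mathbb E[1/v]$. This factor is $e$ for the log-normal scales of [5] and infinite for its uniform scales.

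This comparison concerns allocations within (1). It does not evaluate the LASSO, whose threshold also removes weak components.

## IV. Tracing Bound and Optimal Mechanism

### A. A tracing inequality with the sharp constant

Fix $v_0>0$, and let

$$S_0=\{i\in S:v_i\ge v_0\},\qquad\rho_0=\rho\,\mathbb P(v\ge v_0),\qquad j_0=\varepsilon(\alpha-\rho_0)_+^2/\sigma^2 .$$

We take $v_0$ small enough that $\rho_0>0$ lies on the same side of $\alpha$ as $\rho$. The score of the data with respect to $u_{S_0}$ is $\ell=A_{S_0}^\top\zeta/\sigma$.

**Lemma IV.1.** *Let $a_i=\phi(v_i,x_i,Z_i)$ for $i\in S_0$, where $\phi$ is measurable and $|\phi|\le K$. Put $\mathcal A=\mathbb E\langle a,\ell\rangle/N$ and $\mathcal Q=\mathbb E\|a\|^2/N$. There are $C,\varepsilon_0>0$, depending only on $K,v_0,\alpha,\pi,P_v$, such that $\mathrm{OnAveKL}\le\varepsilon\le\varepsilon_0$ implies*

$$2\mathcal A\le\sqrt{j_0}\,\big(1+\mathcal Q+C\sqrt\varepsilon\big)+C\sqrt\varepsilon+o_N(1).$$

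*The term $o_N(1)$ may depend on $\varepsilon$ and $\sigma$. It is uniform over $\phi$ and over mechanisms, including those that know $v$.*

The proof follows the pattern of the score attack [8], with two changes. First, it correlates the output with the influence of one sample on the oracle least-squares estimate, which produces the factor $\alpha-\rho$. Second, it uses a transport inequality to show that an output with small leakage cannot align with the eigenvectors of the Gram matrix. This rules out any leading-order gain from noise adapted to those eigenvectors.

### B. A mechanism with oracle sensitivity

The mechanism first estimates $x$ without privacy and then randomizes each component. It uses firm thresholding [17] with slope $L>1$:

$$\Theta_\lambda(s)=\operatorname{sgn}(s)\min\{|s|,\,L(|s|-\lambda)_+\}.$$

> **Algorithm 1: Stable estimation followed by scalar randomization**
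>
> 1. Set $\hat v_i=(N/M)\|F_i\|^2$, where $F_i$ is column $i$.
> 2. Compute a pilot $\hat x$ by least squares over vectors with at most $(\alpha+\rho)N/2$ nonzero entries. If $\alpha>\alpha_{\rm DT}(\rho)$, one may instead minimize $\sum_i\sqrt{\hat v_i}|\hat x_i|$ subject to $\|y-F\hat x\|\le2\sigma\sqrt M$.
> 3. Repeat $N$ times, in parallel over $i$:
> $$\hat x_i\leftarrow\Theta_{\lambda/\sqrt{\hat v_i}}\big(\hat x_i+\beta F_i^\top(y-F\hat x)/\hat v_i\big).$$
> 4. Set $\tilde v_i=\hat v_i\exp(N^{-1/4}g_i)$, with independent standard normal $g_i$.
> 5. Output $Z_i$, drawn independently from a scalar kernel $q^{\tilde v_i}$ with input $\hat x_i$.

The kernels are near-optimizers of (1), specified in Appendix E.

Write $\hat u_i=\sqrt{v_i}\hat x_i$. Let $\bar u$ be the least-squares estimate of $u$ on the true support. Primes denote the same quantities computed from $\mathcal D'_\mu$.

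**Lemma IV.2.** *Let $\alpha>\rho$. There are $\beta,L,C$, depending only on $\alpha$ and $\rho$, with the following property. For every $\delta>0$, there are $K$ and $\sigma_0$ such that, if $\sigma\le\sigma_0$ and $\lambda=K\sigma$, then*

$$\limsup_{N\to\infty}\ \mathbb E\Big[\mathbf 1_{\mathcal G}\,\big\|(\hat u-\hat u')-(\bar u-\bar u')\big\|^2\Big]\le\delta\sigma^2,$$

*uniformly in $\mu$. Here $\mathcal G$ is an event that holds w.o.p., on which $\|\hat u-u\|$ and $\|\hat u'-u\|$ are at most $C\sigma\sqrt N$.*

The classical oracle property [18] concerns the estimate itself. Lemma IV.2 concerns its response to one sample, which is smaller than its error by a factor of order $\sqrt N$. It requires no lower bound on the nonzero coefficients.

## V. Conclusion and Discussion

At small on-average leakage, the sampling ratio, the observation noise and the budget affect the optimal error only through $\varepsilon(\alpha-\rho)_+^2/\sigma^2$. Noise design then reduces to the scalar problem (1), and the unknown scales cost nothing to leading order.

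Several questions remain open. We do not determine the trade-off at fixed $\varepsilon$, at $\alpha=\rho$, or for correlated covariates. We do not claim that Algorithm 1 is differentially private in the worst case, where the optimal constant may be larger. For $\rho<\alpha\le\alpha_{\rm DT}(\rho)$, our pilot uses exhaustive search, although the proof accepts any pilot satisfying (7) below.

## Appendix A. Derivation of the Properties of the Scalar Problem

**(a)** Under mixing of channels, mse is linear and $\mathcal I$ is convex. Hence $d$ and $\Psi$ are convex, nonincreasing, and continuous on $(0,\infty)$. The constant output $\mathbb Ex$ gives $d(0)\le\operatorname{Var}(x)$.

If $\mathcal I(q)\le r$ and $|x|\le H$, then $\|q(x)-q(0)\|_1\le\int_{-H}^H\sqrt{J_q}\le C_H\sqrt r$. Clipping the output to $[-H,H]$ gives

$$\operatorname{mse}(q)\ge\min_z\mathbb E[\mathbf 1_{|x|\le H}(z-x)^2]-4H^2C_H\sqrt r .$$

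Thus $d(0)=d(0+)=\operatorname{Var}(x)$. Finally, $\mathbb E[r(v)/v]\to0$ forces $r(v)\to0$ in probability. Dominated convergence gives the claim for $\Psi$.

**(b)** The van Trees inequality [20] states that the mean squared error under the prior $p$ is at least $1/(I_p+\int J_qp)$. Multiplying by $\rho$ gives the lower bound on $d$.

For the upper bound, observe $x+hg$ and set it to zero if its magnitude is at most $Kh$. By dominated convergence, as $h\to0$ the error divided by $h^2$ tends to $\rho+(1-\rho)\mathbb E[g^2\mathbf 1_{|g|>K}]$. Rounding to a finite grid changes the error arbitrarily little. The resulting channel has $\mathcal I\le\rho/h^2$ by data processing. Letting $K\to\infty$ gives $r\,d(r)\to\rho^2$.

In particular, $r\,d(r)$ is bounded, so the allocation $r(v)=jv$ gives $\limsup j\Psi(j)\le\rho^2$. Conversely, $v\,d(r)\ge\rho^2/(r/v+\rho I_p/v_0)$ for $v\ge v_0$. By Cauchy–Schwarz,

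$$\Psi(j)\ge\frac{\rho^2\,\mathbb P(v\ge v_0)^2}{j+\rho I_p/v_0}.$$

Let $j\to\infty$ and then $v_0\to0$.

**(c)** The function $\Psi$ is convex, positive and tends to zero. It therefore has a subgradient $-\theta^2<0$ at $j$, and

$$\Psi(j)+\theta^2j=\inf_{r(\cdot)}\mathbb E[v\,d(r(v))+\theta^2r(v)/v]=\mathbb E\,\Gamma(v).$$

The last equality holds because the smallest pointwise minimizer is monotone in $v$, hence measurable. It also shows that an optimal allocation minimizes pointwise almost everywhere.

As $v\to\infty$, the convex functions $t\mapsto v\,d(vt)+\theta^2t$ converge to $\rho^2/t+\theta^2t$. Their minimizers therefore converge to $\rho/\theta$.

**(d)** Here $d(0)=\rho$, and (b) gives $d(r)>\rho-r$ for $r>0$. So $r=0$ is the unique minimizer when $v\le\theta$.

For the converse, take $k(x)=e^{a\min(x,b)}$. Output $\mathbb E[xk]/\mathbb E[k]$ with probability $\tau k(x)$, and $0$ otherwise. This channel has $\rho-\operatorname{mse}=\tau(\mathbb E[xk])^2/\mathbb E[k]$. As $\tau\to0$ and then $b\to\infty$,

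$$\frac{\rho-\operatorname{mse}}{\mathcal I}\to\frac{\rho e^{a^2/2}}{\rho e^{a^2/2}+1-\rho}.$$

The limit approaches one for large $a$. Hence some $r>0$ improves on $r=0$ whenever $v>\theta$.

For $\rho=1$, Gaussian noise followed by linear shrinkage and fine rounding matches (b), so $d(r)=1/(1+r)$. The minimizer is $r(v)=(v/\theta-1)_+$, which gives the formula. ∎

## Appendix B. Derivation of the Tracing Inequality

We use three standard facts.

- For $n\ge k$, the singular values of an $n\times k$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$ [21].
- The Marchenko–Pastur law with ratio $\gamma<1$ has first and second negative moments $(1-\gamma)^{-1}$ and $(1-\gamma)^{-3}$.
- A law with KL divergence $H$ from a standard Gaussian law can be coupled to it with mean squared distance at most $2H$ [15].

**Step 1: Near independence.** Let $P_\mu$ be the joint law of $(v,x,\mathcal D_{-\mu},Z)$ and sample $\mu$. Let $Q_\mu$ be the law in which that sample is redrawn after $Z$ has been produced. Inserting the average of $P_{\mathcal D}$ over sample $\mu$ into the definition of $\varepsilon_\mu$ gives

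$$\varepsilon_\mu=\mathrm{KL}(P_\mu\|Q_\mu)+\mathrm{KL}(Q_\mu\|P_\mu).\tag{2}$$

The first term is the mutual information $I(Z;\mathcal D_\mu\mid\mathcal D_{-\mu},v,x)$. The samples are independent given $(v,x)$, so the chain rule gives $I(Z;G,\zeta\mid v,x)\le M\varepsilon$, as in [16].

Apply the coupling conditionally on $(v,x,Z)$. We obtain a standard Gaussian pair $(G^*,\zeta^*)$, independent of $(v,x,Z)$, with

$$\mathbb E\big[\|G-G^*\|_F^2+\|\zeta-\zeta^*\|^2\big]\le2M\varepsilon.\tag{3}$$

For the rest of this appendix, restrict $G$ and $G^*$ to the $k=|S_0|$ columns in $S_0$. Put $\gamma=\rho_0/\alpha$ and $W=G^\top G/M$. Let $\mathcal G_0$ be the event that $|k/M-\gamma|\le N^{-1/4}$ and that the $\min(k,M)$ singular values of $G/\sqrt M$ lie in a fixed interval $[c,C]$, with $c>0$. For suitable constants, it holds w.o.p. Define

$$(B,m)=\begin{cases}\big(\mathbf 1_{\mathcal G_0}W^{-2},\ (1-\gamma)^{-3}\big),&\gamma<1,\\[2pt] \big(\mathbf 1_{\mathcal G_0}[I-G^\top(GG^\top)^{-1}G],\ 1-1/\gamma\big),&\gamma>1.\end{cases}$$

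Given $S_0$, the matrix $B$ is bounded and orthogonally invariant, and $k^{-1}\operatorname{tr}B\to m$ in probability. Consequently $\mathbb E[B\mid S_0]$ is a multiple of $I$ whose coefficient tends to $m$ in $L^2$, and $\mathbb E\sum_i(B_{ii}-m)^2=o(N)$.

Let $s_i=p'(x_i)/(p(x_i)\sqrt{v_i})$ for $i\in S_0$, so that $\mathbb E\|s\|^2\le CN$. The starred matrix $B^*$ is independent of $(a,s)$ given $S_0$. Hence $\mathbb E\,a^\top(B^*-mI)s=o(N)$.

On $\mathcal G_0$, the matrix $B$ is a Lipschitz function of $G/\sqrt M$. Thus (3) gives $\mathbb E\|B-B^*\|_{\rm op}^2\le C\varepsilon+o(1)$, and

$$|\mathbb E\,a^\top(B-mI)s|\le CN\sqrt\varepsilon+o(N).$$

**Step 2: Integration by parts.** Fix $i\in S_0$, and condition on $v,S_0,F,y,Z$ and $(x_l)_{l\ne i}$. The density of $u_i$ is then proportional to $p(u_i/\sqrt{v_i})\,e^{-\|y-Au\|^2/2\sigma^2}$. Its logarithmic derivative is $\ell_i+s_i$, which has mean zero.

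It follows that $\mathbb E[a_lB_{li}(\ell_i+s_i)]=0$ for $l\ne i$. The diagonal terms of $\mathbb E\,a^\top(B-mI)(\ell+s)$ sum to $o(N)$, by Cauchy–Schwarz. Combining this with Step 1,

$$N^{-1}\mathbb E\,a^\top B\ell=m\mathcal A+O(\sqrt\varepsilon)+o_N(1).\tag{4}$$

If $\gamma>1$, then $B\ell=0$, and (4) proves the lemma. Assume from now on that $\gamma<1$.

**Step 3: The test statistic.** Let $g_\mu$ be row $\mu$ of $G$, and set

$$b=W^{-1}a/\sqrt N,\qquad e=W^{-1}G^\top\zeta/M .$$

Define $b_\mu$ and $e_\mu$ by deleting row $\mu$ from $(G,\zeta)$, keeping the same $a$ and the same normalizations. Set both to zero unless the remaining rows satisfy the conditions of $\mathcal G_0$ and $\|\zeta_{-\mu}\|\le2\sqrt M$. Their norms are then bounded by a constant. The statistic is

$$T_\mu=\langle b_\mu,g_\mu\rangle\big(\zeta_\mu-\langle e_\mu,g_\mu\rangle\big)+\langle b_\mu,e_\mu\rangle .$$

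Under $Q_\mu$, given $(b_\mu,e_\mu)$, it is a centered product of two Gaussian variables, with variance

$$V_\mu=\|b_\mu\|^2(1+\|e_\mu\|^2)+\langle b_\mu,e_\mu\rangle^2 .$$

For real $w$ and $z$, we have $(e^w-1)(z-w)\le z^2e^{|z|}/4$. Indeed, the left side is positive only when $w$ lies between $0$ and $z$, and it is then at most $|w|(|z|-|w|)e^{|z|}$.

Take $e^w=dP_\mu/dQ_\mu$ and $z=tT_\mu$, and integrate against $Q_\mu$. By (2), for all $t>0$ below a constant,

$$t\,\mathbb ET_\mu\le\varepsilon_\mu+\tfrac14t^2\,\mathbb EV_\mu+Ct^3.\tag{5}$$

Here we used that $V_\mu$ has the same law under $P_\mu$ and $Q_\mu$.

**Step 4: Averaging over samples.** Let $h_\mu=g_\mu^\top W^{-1}g_\mu/M$ and $\hat\zeta=\zeta-Ge$. Each $h_\mu$ has the law $\mathrm{Beta}(k/2,(M-k)/2)$, so $\max_\mu|h_\mu-\gamma|=o(1)$ w.o.p. Also w.o.p., the Sherman–Morrison formula gives, for every $\mu$,

$$b_\mu=b+\frac{W^{-1}g_\mu\langle b,g_\mu\rangle}{M(1-h_\mu)},\qquad e_\mu=e-\frac{W^{-1}g_\mu\hat\zeta_\mu}{M(1-h_\mu)},$$

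$$T_\mu=\frac{\langle b,g_\mu\rangle\hat\zeta_\mu}{(1-h_\mu)^2}+\langle b_\mu,e_\mu\rangle .$$

On this event $\|Gb\|^2$ and $\|\hat\zeta\|^2$ are at most $CM$, so $\sum_\mu(\|b_\mu-b\|^2+\|e_\mu-e\|^2)\le C$. The normal equations give $\sum_\mu\langle b,g_\mu\rangle\hat\zeta_\mu=0$. Hence

$$\frac1M\sum_\mu T_\mu=\langle b,e\rangle+o(1),\qquad\frac1M\sum_\mu V_\mu=\|b\|^2(1+\|e\|^2)+\langle b,e\rangle^2+o(1).$$

The exceptional event is negligible in expectation, since $V_\mu\le C$ and $|T_\mu|\le C(1+\|g_\mu\|^2+\zeta_\mu^2)$.

For the first average, $\langle b,e\rangle=\sigma a^\top B\ell/M$ on $\mathcal G_0$. By (4),

$$\frac1M\sum_\mu\mathbb ET_\mu=\frac{\sigma}{\alpha(1-\gamma)^3}\big(\mathcal A+O(\sqrt\varepsilon)\big)+o_N(1).$$

The leading expression in the second average is bounded and Lipschitz in $(G,\zeta)/\sqrt M$ on $\mathcal G_0\cap\{\|\zeta\|\le2\sqrt M\}$. By (3), we may replace $(G,\zeta)$ by the starred pair at a cost $O(\sqrt\varepsilon)+o_N(1)$.

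For that pair, on the corresponding event, $\|b^*\|^2$ has expectation $m\mathcal Q+o(1)$. Moreover, $\|e^*\|^2\to\gamma/(1-\gamma)$ and $\langle b^*,e^*\rangle\to0$ in probability. Therefore

$$\frac1M\sum_\mu\mathbb EV_\mu=\frac{\mathcal Q}{(1-\gamma)^4}+O(\sqrt\varepsilon)+o_N(1).$$

Average (5) over $\mu$ with $t=2\sqrt\varepsilon(1-\gamma)^2$. Since $\alpha(1-\gamma)=\alpha-\rho_0$,

$$\frac{2\sigma\sqrt\varepsilon}{\alpha-\rho_0}\big(\mathcal A-C\sqrt\varepsilon\big)\le\varepsilon\big(1+\mathcal Q+C\sqrt\varepsilon\big)+o_N(1).$$

This is the claim. ∎

## Appendix C. Derivation of the Lower Bound

By passing to subsequences, it suffices to prove Theorem III.1 along sequences $(\varepsilon_n,\sigma_n)$ with

$$\varepsilon_n\to0,\qquad j_n:=\varepsilon_n(\alpha-\rho)_+^2/\sigma_n^2\to j\in[0,\infty].\tag{6}$$

In this appendix, $o(1)$ refers to $N\to\infty$ followed by $n\to\infty$. The mechanism may know $v$.

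**Case $j<\infty$.** Fix $j'>j$, and let $\theta$ and $\Gamma$ correspond to $j'$ in Proposition III.2(c). Take $v_0$ small enough that $j_0\le j'$ for large $n$.

Clip each output to $[-H,H]$ and round it to a finite grid $\mathcal Z$ of mesh $1/H$. This does not increase OnAveKL. It increases $\sqrt{\mathcal E}$ by at most $\sqrt{\mathbb Ev}\,(\|x-\operatorname{clip}_Hx\|_{L^2(\pi)}+1/H)$, which vanishes as $H\to\infty$. We may therefore assume that $Z_i\in\mathcal Z$.

Define the single-site channel

$$q^v_z(x)=\frac1N\sum_i\mathbb P(Z_i=z\mid v_i=v,\ x_i=x).$$

The Gaussian observation noise makes it $C^1$ on all of $\mathbb R$, including $x=0$, with

$$v^{-1/2}\partial_xq_z^v(x)=\frac1N\sum_i\mathbb E\big[\mathbf 1_{Z_i=z}\,A_i^\top\zeta/\sigma\mid v_i=v,\ x_i=x\big].$$

Also, $\mathcal E=\mathbb E[v\operatorname{mse}(q^v)]$. Introduce the truncated information

$$\mathcal I_{K,v}(q)=\rho\int p\sum_z\max_{|c|\le K}\big(2c\,q_z'/\sqrt v-c^2q_z\big).$$

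The maximizer is $c=\operatorname{clip}_K\big(q_z'/(\sqrt v\,q_z)\big)$. Apply Lemma IV.1 with $\phi=c/\sqrt{j'}$, computed from $q^v$, and multiply by $\sqrt{j'}$. This gives

$$\mathbb E[\mathbf 1_{v\ge v_0}\,\mathcal I_{K,v}(q^v)]\le j'+o(1).$$

Let $\Gamma_K(v)$ be the infimum of $v\operatorname{mse}(q)+\theta^2\mathcal I_{K,v}(q)$ over channels on $\mathcal Z$. Then

$$\mathcal E+\theta^2j'+o(1)\ge\mathbb E[\mathbf 1_{v\ge v_0}\Gamma_K(v)].$$

We claim that $\lim_{K\to\infty}\Gamma_K(v)\ge\Gamma(v)$. Take near-minimizers $q^K$. Their truncated informations are bounded, by comparison with a constant channel. Each integrand in $\mathcal I_{K,v}$ is nonnegative, and $p$ is locally bounded below. Choosing $c=\pm R$ therefore gives

$$\int_E|(q_z^K)'|\le C\big(1/R+R|E|\big)\qquad(0<R\le K)$$

for measurable subsets $E$ of any fixed compact interval. So the derivatives are locally uniformly integrable.

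By the Arzelà–Ascoli and Dunford–Pettis theorems, a subsequence converges locally uniformly to a channel $q$, and its derivatives converge weakly in $L^1_{\rm loc}$. The mse converges, including the contribution of the atom. For bounded, compactly supported functions $c_z$, the integral $\rho\int p\sum_z(2c_zq_z'/\sqrt v-c_z^2q_z)$ also passes to the limit. Its supremum over such functions is $\mathcal I(q)/v$. Hence $\liminf\mathcal I_{K,v}(q^K)\ge\mathcal I(q)/v$, which proves the claim.

Monotone convergence as $K\to\infty$ and $v_0\to0$ now gives $\liminf\mathcal E\ge\mathbb E\Gamma(v)-\theta^2j'=\Psi(j')$. Let $j'\downarrow j$ and use the continuity of $\Psi$.

**Case $j=\infty$.** Here $\alpha>\rho$. Fix $c>0$ and put $h^2=c/j_n$. Suppose that, for infinitely many $n$, some admissible mechanism has $\mathcal E\le h^2$ for infinitely many $N$.

Take $\phi=\operatorname{clip}_K(\sqrt v(z-x)/h)$, so that $\mathcal Q\le1$. Integration by parts against the conditional density in Appendix B, Step 2, and Markov's inequality give

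$$\frac1N\mathbb E\langle a,\ell+s\rangle=\frac1{Nh}\sum_i\mathbb P\big(i\in S_0,\ \sqrt{v_i}|Z_i-x_i|<Kh\big)\ge\frac{\rho_0-K^{-2}}h .$$

Thus $\mathcal A\ge(\rho_0-K^{-2})/h-C$. Multiply Lemma IV.1 by $h/2$, which tends to zero. In the limit,

$$\rho_0-K^{-2}\le\sqrt c\,\frac{\alpha-\rho_0}{\alpha-\rho}.$$

Letting $K\to\infty$ and $v_0\to0$ gives $c\ge\rho^2$. Since $\Psi(j_n)\sim\rho^2/j_n$, the lower bound follows. ∎

## Appendix D. Derivation of the Oracle Sensitivity

We prove Lemma IV.2 by a leave-one-out comparison, in the spirit of [19]. Constants do not depend on $K$, $\sigma$ or $N$. Here $o(\cdot)$ refers to $N\to\infty$, then $\sigma\to0$, then $K\to\infty$.

Put $\omega_i=\sqrt{\hat v_i/v_i}$ and $\Omega=\operatorname{diag}(\omega)$. There are $c_1,c_2,\tau>0$ such that the following hold w.o.p.:

- $\big||S|/N-\rho\big|\le N^{-1/4}$ and $\|\omega-1\|_\infty\le N^{-1/4}$;
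- $\|A\|_{\rm op}^2\le c_2$ and $\|\zeta\|\le2\sqrt M$;
- $A_T^\top A_T\succeq c_1I$ for all $T\supseteq S$ with $|T\setminus S|\le4\tau N$.

The last property follows from the singular value bound and a union bound, with $\tau$ small.

**Step 1: The pilot.** We show that, w.o.p.,

$$\|u^{\rm pilot}-u\|\le R_0\,\sigma\sqrt N\tag{7}$$

for a constant $R_0$. For either pilot, the true vector is feasible, so $\|A(u^{\rm pilot}-u)\|\le4\sigma\sqrt M$.

For the sparse least-squares pilot, the error lies in a subspace $\mathbb R^T+\mathbb Ru$ of dimension at most $k_1=(\alpha+\rho)N/2+1$. There are at most $2^N$ such subspaces, and the family is independent of $A$. Each unit sphere has a $(c/\sqrt{c_2})$-net with at most $(C/c)^{k_1}$ points. A fixed unit vector $t$ satisfies $\mathbb P(\|At\|\le2c)\le(Cc)^M$. Since $M-k_1$ is of order $N$, a small constant $c$ makes the union bound exponentially small. So $\|At\|\ge c\|t\|$ on all these subspaces, which gives (7).

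For the convex pilot, $\Omega(u^{\rm pilot}-u)$ lies in the descent cone of the $\ell_1$ norm at $\Omega u$. This cone depends only on the signs of $u$, and its Gaussian width $w$ satisfies $w^2\le N\alpha_{\rm DT}(|S|/N)$ [23]. By Gordon's theorem [22], every unit vector $t$ in the cone satisfies $\|Gt\|\ge\sqrt{M-1}-w-s$, with probability at least $1-e^{-s^2/2}$. Hence $\|At\|\ge c\|t\|$ on the cone w.o.p. Since $\|\Omega-I\|_{\rm op}\to0$, (7) follows.

**Step 2: Contraction.** In the $u$ coordinates, the iteration is

$$\Phi(t)=\Theta(w(t)),\qquad w(t)=t+\beta\Omega^{-2}A^\top(y-At),$$

where $\Theta$ has threshold $\lambda/\omega_i$ in coordinate $i$. Take $\beta=1/c_2$, and choose $L>1$ with $\kappa:=L(1-\beta c_1/2)<1$. For the sets $T$ above and large $N$,

$$L\,\|I-\beta\Omega_T^{-2}A_T^\top A_T\|_{\rm op}\le\kappa.\tag{8}$$

Let $L_0=2L/(L-1)$. Each coordinate of $\Theta$ is $L$-Lipschitz and moves its argument by at most $2\lambda$. It vanishes on $[-\lambda/2,\lambda/2]$ and is the identity outside $[-L_0\lambda,L_0\lambda]$.

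Call $i$ *small* if $0<|u_i|\le2L_0\lambda$. W.o.p., the fraction of small coordinates is at most $\mathbb P(0<|u_1|\le2L_0\lambda)+N^{-1/4}$. This probability vanishes as $\sigma\to0$ at fixed $K$. Thus $\|\Theta(u)-u\|\le\sigma\sqrt N$ for small $\sigma$. Define

$$\mathcal B_R=\{t:\ \|t-u\|\le R\sigma\sqrt N,\ \ |\operatorname{supp}t\setminus S|\le\tau N\}.$$

If $\|t-u\|\le R\sigma\sqrt N$, then $\|w(t)-u\|\le(2R+C)\sigma\sqrt N$. So $\Phi(t)$ has at most $4(2R+C)^2N/K^2$ nonzero entries off $S$, which is at most $\tau N$ for large $K$.

For $t\in\mathcal B_R$, apply (8) with $T=S\cup\operatorname{supp}t\cup\operatorname{supp}\Phi(t)$. This gives

$$\|\Phi(t)-u\|\le L\|(w(t)-u)_T\|+\|\Theta(u)-u\|\le(\kappa R+C)\sigma\sqrt N .$$

Fix $R$ large, before choosing $K$. Then $\Phi$ maps both $\mathcal B_R$ and the pilot into $\mathcal B_{(1+\kappa)R/2}$.

For two points of $\mathcal B_R$, let $T$ contain $S$, their supports and the supports of their images. By (8), $\Phi$ is a $\kappa$-contraction on the closed set $\mathcal B_R$. Its fixed point $u^\star$ satisfies

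$$\|t-u^\star\|\le\frac{\|\Phi(t)-t\|}{1-\kappa}\qquad(t\in\mathcal B_R).\tag{9}$$

The iterate $\hat u$ is exponentially close to $u^\star$.

The same statements hold for $\mathcal D'_\mu$. The contraction statements also hold for the common $M-1$ rows, which we mark by a minus sign and whose scales we compute from those rows alone.

Let $\mathcal G$ be the intersection of all the events above with the events $\|\omega-\omega_-\|_\infty\le N^{-3/4}$ and $\|\omega'-\omega_-\|_\infty\le N^{-3/4}$. It holds w.o.p. Let $\mathcal G_-\supseteq\mathcal G$ impose only the conditions on $\mathcal H=(v,x,\mathcal D_{-\mu})$.

**Step 3: Closeness to the oracle.** Put $z=u^\star_--\bar u_-$. We claim that

$$\mathbb E[\mathbf 1_{\mathcal G_-}\|z\|^2]=o(\sigma^2N).\tag{10}$$

By (9), it suffices to bound $\Phi_-(\bar u_-)-\bar u_-$.

On $S$, the normal equations give $w_-(\bar u_-)=\bar u_-$. Coordinate $i$ therefore contributes at most $4\lambda^2$, and it contributes only if $i$ is small or $|\bar u_{-,i}-u_i|\ge L_0\lambda$. Given $u$ and a design satisfying the conditions above, this difference is Gaussian with variance at most $\sigma^2/c_1$.

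Off $S$, column $i$ is independent of the oracle residual, whose norm is at most $2\sigma\sqrt M$. The argument of $\Theta$ is thus bounded by a constant times the magnitude of a conditionally Gaussian variable with variance at most $C\sigma^2$.

The total contribution is at most $CN\sigma^2K^2\big(\mathbb P(0<|u_1|\le2L_0\lambda)+e^{-cK^2}\big)$. This proves (10).

**Step 4: Adding one sample.** Let $f$ be row $\mu$ of $A$, and let $\Sigma=A_{-,S}^\top A_{-,S}$. The oracle increment $\bar\Delta=\bar u-\bar u_-$ is supported on $S$, with

$$\bar\Delta_S=\bar r\,\Sigma^{-1}f_S,\qquad\bar r=y_\mu-f^\top\bar u=\frac{y_\mu-f^\top\bar u_-}{1+f_S^\top\Sigma^{-1}f_S}.\tag{11}$$

We test the candidate $t=u^\star_-+\bar\Delta=\bar u+z$ in (9). It lies in $\mathcal B_R$ on $\mathcal G$, because $\|\bar\Delta\|\le C\sigma\sqrt N$ and $R$ is large.

Replacing $\omega$ by $\omega_-$ changes $\Phi(t)$ by at most $CK\sigma N^{-1/4}$, so we make this replacement. With $\Lambda=\beta\Omega_-^{-2}$ and $w^\star=w_-(u^\star_-)$, we have

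$$w(t)=w^\star+\nu-\Lambda ff^\top z,\qquad\nu=\bar\Delta+\Lambda(\bar rf-A_-^\top A_-\bar\Delta).$$

Since $f$ is independent of $z$, (10) shows that $\Lambda ff^\top z$ has expected squared norm $o(\sigma^2)$ on $\mathcal G_-$.

By (11), $\nu_S=\bar\Delta_S$. Moreover, $\nu=\bar rHf$ for an $\mathcal H$-measurable matrix $H$, with $\|H\|_{\rm op}\le C$ on $\mathcal G_-$. We also have $|\bar r|\le|y_\mu-f^\top\bar u_-|$, and $y_\mu-f^\top\bar u_-$ is conditionally Gaussian with variance at most $C\sigma^2$. Hence, on $\mathcal G_-$,

$$\mathbb E[\nu_i^4\mid\mathcal H]\le C\sigma^4/N^2 .$$

Call $i$ *safe* if it is not small and $|w_i^\star-u_i|\le\lambda/4$. Safety is determined by $\mathcal H$. Since $\|w^\star-u\|\le C\sigma\sqrt N$, only $o(N)$ coordinates are unsafe.

Let $K\ge4$. If $i$ is safe and $|\nu_i|\le\sigma$, then $w_i^\star$ and $w_i^\star+\nu_i$ both lie in the identity region of $\Theta$ when $i\in S$, and both lie in its zero region when $i\notin S$. In either case,

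$$\Theta(w_i^\star+\nu_i)-\Theta(w_i^\star)=\bar\Delta_i .$$

For the remaining coordinates, the two sides differ by at most $(L+1)|\nu_i|$. The expected sum of the squared discrepancies is at most

$$o(N)\cdot C\sigma^2/N+CN\sigma^{-2}\cdot\sigma^4/N^2=o(\sigma^2).$$

Since $\Theta(w^\star)=u_-^\star$, (9) gives $\mathbb E[\mathbf 1_{\mathcal G}\|u^\star-u^\star_--\bar\Delta\|^2]=o(\sigma^2)$. The same bound holds for $\mathcal D'_\mu$, with the same $u^\star_-$ and $\bar u_-$. Subtracting proves the lemma. ∎

## Appendix E. Derivation of the Upper Bound

We work along (6). If $j=0$, which includes every case with $\alpha<\rho$, the constant output $\mathbb Ex$ has error $\Psi(0)$ and no leakage. Otherwise $\alpha>\rho$ and $\sigma_n\to0$, so Lemma IV.2 applies for large $n$.

**Step 1: The oracle's sensitivity.** Condition on $(v,x)$ with $\big||S|/N-\rho\big|\le N^{-1/4}$. In (11), the Marchenko–Pastur moments give the limits in probability

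$$1+f_S^\top\Sigma^{-1}f_S\to\frac{\alpha}{\alpha-\rho},\qquad\|\Sigma^{-1}f_S\|^2\to\frac{\alpha\rho}{(\alpha-\rho)^3}.$$

They also give $\mathbb E(y_\mu-f^\top\bar u_-)^2\to\sigma^2\alpha/(\alpha-\rho)$. For the replacement row $f'$, we have $f_S^\top\Sigma^{-2}f_S'\to0$.

Every fixed moment of $\|\Sigma^{-1}\|_{\rm op}$ stays bounded for a Wishart matrix with limiting ratio below one. We may therefore take expectations, and $\mathbb E\|\bar u-\bar u'\|^2\to2\rho\sigma^2/(\alpha-\rho)^2$. The coordinates in $S$ are exchangeable, so for $i\in S$,

$$\mathbb E[(\bar u_i-\bar u_i')^2\mid v,x]=\frac{(2+o_N(1))\sigma^2}{N(\alpha-\rho)^2},\qquad\mathbb E[(\bar u_i-\bar u_i')^4\mid v,x]\le\frac{C\sigma^4}{N^2}.\tag{12}$$

The fourth-moment bound follows from (11) and Cauchy–Schwarz.

**Step 2: The cost of the scales.** By data processing and the chain rule,

$$\varepsilon_\mu\le\frac{\sqrt N}2\sum_i\mathbb E\log^2\frac{\hat v_i}{\hat v_i'}+\mathbb E\sum_i\mathrm{KL}\big(q^{\tilde v_i}(\hat x_i)\,\|\,q^{\tilde v_i}(\hat x_i')\big).\tag{13}$$

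We have $|\log(\hat v_i/\hat v'_i)|\le(G_{\mu i}^2+G_{\mu i}'^2)/\sum_{l\ne\mu}G_{li}^2$. The first term of (13) is therefore $O(N^{-1/2})$. We add to $\mathcal G$ the condition $\max_i|\log(\tilde v_i/v_i)|\le N^{-1/8}$, which holds w.o.p.

**Step 3: The case $0<j<\infty$.** Fix $\delta_1>0$. We first choose channels $q^v$ with

$$\mathbb E[\mathcal I(q^v)/v]<j,\qquad\mathbb E[v\operatorname{mse}(q^v)]\le\Psi(j)+\delta_1.\tag{14}$$

Start from a near-optimal allocation for a budget slightly below $j$. Cap it, and set it to zero outside a compact subinterval of $(0,\infty)$. Then approximate it in $L^1(P_v)$ by a step function whose breakpoints are not atoms of $P_v$. Since $d$ is bounded and continuous, these changes cost arbitrarily little. Choose a near-optimal channel on each step, and the constant output outside the compact interval.

Next, regularize each of the finitely many channels. Freeze it outside a large interval of inputs, and mix in a small amount of the uniform law on its alphabet. Neither operation increases $\mathcal I$, and both change the mse arbitrarily little. The derivatives now lie in $L^2$ and have compact support, so mollification changes $\mathcal I$ and mse arbitrarily little.

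Thus (14) holds with channels that are smooth, bounded below, and constant outside a compact set. For these channels, Taylor's theorem gives, for all $a,b,x$,

$$\mathrm{KL}(q(a)\|q(b))\le\tfrac12(a-b)^2\big[J_q(x)+C\min(1,|a-x|+|b-x|)\big].$$

Each summand in the second term of (13) is bounded, so $\mathcal G^c$ is negligible. On $\mathcal G$, only scales bounded away from zero contribute, and the sum is at most

$$\sum_i(\hat u_i-\hat u_i')^2\Big(\frac{J_{q^{v_i}}(x_i)}{2v_i}+C\chi_i\Big),$$

where

$$\chi_i=\min\big\{1,\ |\hat u_i-u_i|+|\hat u_i'-u_i|+\mathbf 1[q^{\tilde v_i}\ne q^{v_i}]\big\}.$$

The weights are bounded, and $N^{-1}\mathbb E[\mathbf 1_{\mathcal G}\sum_i\chi_i^2]\le C\sigma^2+o_N(1)$. By Lemma IV.2, replacing $\hat u-\hat u'$ by $\bar u-\bar u'$ costs at most $C\sqrt\delta\,\sigma^2$. By (12) and Cauchy–Schwarz, the terms containing $\chi_i$ then contribute $O(\sigma^3)+o_N(1)$. Using (12) for the main term,

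$$\limsup_N\mathrm{OnAveKL}\le\frac{\sigma^2}{(\alpha-\rho)^2}\Big(\mathbb E[\mathcal I(q^v)/v]+C\sqrt\delta+C\sigma\Big).$$

By (14), this is below $\varepsilon_n$ for small $\delta$ and large $n$.

On $\mathcal G$, the conditional law of $Z_i$ is within $C\chi_i$ of $q^{v_i}(x_i)$ in total variation. The losses are dominated by the integrable, identically distributed variables $v_i(|x_i|+C)^2$. Hence $\mathcal E\to\mathbb E[v\operatorname{mse}(q^v)]\le\Psi(j)+\delta_1$, as $N\to\infty$ and then $n\to\infty$.

**Step 4: The case $j=\infty$.** Put $h^2=(1+\delta_1)\rho/j_n$. Then $h\to0$, and $\sigma/h\to0$ because $\varepsilon_n\to0$. With fresh standard normal $g_i'$ and a constant $K'$, release

$$Z_i=\frac{Y_i\,\mathbf 1\{|Y_i|>K'h\}}{\sqrt{\tilde v_i}},\qquad Y_i=\operatorname{clip}_N(\sqrt{\tilde v_i}\,\hat x_i)+hg_i'.$$

The second sum in (13) is always at most $2N^3/h^2$, so $\mathcal G^c$ is again negligible. On $\mathcal G$, it is at most $(1+o_N(1))\|\hat u-\hat u'\|^2/(2h^2)$. By Lemma IV.2 and (12),

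$$\limsup_N\mathrm{OnAveKL}\le\frac{(1+C\sqrt\delta)\rho\sigma^2}{(\alpha-\rho)^2h^2}=\frac{1+C\sqrt\delta}{1+\delta_1}\,\varepsilon_n,$$

which is below $\varepsilon_n$ for small $\delta$.

The event $\mathcal G^c$ also contributes $o_N(1)$ to the error. Indeed, $v_iZ_i^2\le(v_i/\tilde v_i)(N+h|g_i'|)^2$ has polynomially bounded moments, and $u_i^2$ is integrable.

On $\mathcal G$, write $Y_i=\sqrt{\tilde v_i}x_i+hg_i'+\xi_i$. Then $N^{-1}\mathbb E[\mathbf 1_{\mathcal G}\|\xi\|^2]\le C\sigma^2+o_N(1)$, which is $o(h^2)$. There are two kinds of coordinates.

- For $i\in S$, the error $\sqrt{\tilde v_i}|Z_i-x_i|$ is at most $|hg_i'+\xi_i|+K'h\,\mathbf 1\{|Y_i|\le K'h\}$. The expected fraction of $i\in S$ with $|Y_i|\le K'h$ tends to zero, because $h\to0$.
- For $i\notin S$, this error equals $|hg_i'+\xi_i|\,\mathbf 1\{|hg_i'+\xi_i|>K'h\}$.

It follows that

$$\limsup_n\limsup_N\ \mathcal E/h^2\le\rho+\mathbb E[g^2\mathbf 1_{|g|>K'}].$$

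Let $K'\to\infty$ and $\delta_1\to0$. Since $\Psi(j_n)\sim\rho^2/j_n$, this gives the upper bound. Together with Appendix C, it proves Theorem III.1. ∎
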